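# Step Sizes Matter: Tight Complexity Bounds for Dynamic Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of softmax dynamic policy gradient (DynPG) in $\gamma$-discounted tabular Markov decision processes (MDPs). Let $K$ be the number of actions and $m$ the smallest initial probability of a state. Klein, Zhang, Başar, Weissmann and Döring proved that $\tilde O(K^2m^{-1}(1-\gamma)^{-4}\epsilon^{-1})$ exact gradient steps yield an $\epsilon$-optimal stationary policy. For every step size $\eta>0$, we show that

$$O\Big(\frac{K}{\eta\,m\,(1-\gamma)^{3}\epsilon}+\frac{\log K}{1-\gamma}\log\frac{1}{(1-\gamma)\epsilon}\Big)$$

steps suffice. For large state and action spaces we prove a lower bound that matches this, apart from the factor $\log K$ in the second term. At the original step size, the result removes a factor $K$ and the logarithm, and is tight. At large step sizes, the complexity becomes logarithmic in $\epsilon^{-1}$ and independent of $K$ and $m$. For sampled gradients and failure probability $\delta$, a geometric warm-up of the step size reduces the number of trajectories from order $K^{18}\epsilon^{-8}\delta^{-10}$ to $\tilde O(K\epsilon^{-2})$. It uses one trajectory per update and no regularization.

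## 1 Introduction

### 1.1 Motivation

Vanilla softmax policy gradient (PG) can take exponential time in the effective horizon $(1-\gamma)^{-1}$ (Li et al., 2023). Klein et al. (2024b) avoid this with DynPG, which trains one decision epoch at a time and freezes the policies for all later decisions. Each epoch is a contextual bandit, and the total cost is polynomial.

Their analysis of an epoch rests on smoothness and gradient domination. This restricts the step size, gives a quadratic dependence on the number of actions, and requires very large batches when gradients are sampled. They leave open whether their exact gradient bounds are tight and whether the logarithmic factor is needed. We therefore ask:

> **How many gradient steps does softmax DynPG need at a given step size? How fast is it when each update uses a single trajectory?**

Our upper bounds come from following the reciprocals of the action probabilities, which evolve almost linearly. Table 1 summarizes the results.

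**Table 1.** Cost of an $\epsilon$-optimal stationary policy for rewards in $[-1,1]$, with $\iota=\log(4/((1-\gamma)\epsilon))$. The lower bounds in $\Theta$ hold under the conditions of Theorem 4.4. The last two rows count trajectories.

| Softmax DynPG | Complexity | Reference |
|---|---|---|
| exact, original step size | $O(K^2m^{-1}(1-\gamma)^{-4}\epsilon^{-1}\iota)$ | Klein et al. (2024b) |
| exact, original step size | $\Theta(Km^{-1}(1-\gamma)^{-4}\epsilon^{-1})$ | **Corollary 4.5** |
| the same, with a comparison step | $O(Km^{-1}(1-\gamma)^{-3}\epsilon^{-1})$ | **Proposition 5.1** |
| exact, large step size | $\Theta((1-\gamma)^{-1}\iota)$ | **Theorems 4.3, 4.4** |
| sampled, large batches | $\tilde O(K^{18}m^{-8}(1-\gamma)^{-35}\epsilon^{-8}\delta^{-10})$ | Klein et al. (2024b) |
| sampled, batch size one | $\tilde O(Km^{-1}(1-\gamma)^{-7}\epsilon^{-2})$ | **Theorem 4.7** |

### 1.2 Related work

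DynPG descends from policy search by dynamic programming (Bagnell et al., 2003) and from the finite-horizon method of Klein et al. (2024a). To our knowledge, the bounds of Klein et al. (2024b) are the best available for it.

For bandits with exact gradients and uniform initialization, Mei et al. (2020) obtained the rate $5K^2/n$ at step size $2/5$. Liu et al. (2024) proved monotonicity and sublinear convergence for every constant step size, and we use their monotonicity property. Their rates, like the two-sided rates of Wang et al. (2026), involve instance-dependent constants. Our bandit bound is linear in $K$, holds for every step size, and contains no such constant.

With one gradient step per epoch, DynPG reduces to Boltzmann value iteration, whose error bound is known (Pan et al., 2019). The resulting iteration count has the same order as that of policy mirror descent with adaptive steps (Johnson et al., 2023). This endpoint of our theorem is elementary once the reduction is noticed.

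Scherrer and Lesner (2012) showed that stationary policies lose an extra factor $(1-\gamma)^{-1}$ in approximate value iteration with adversarial errors. Our lower bound ends with the "stay or move" state of their example, which goes back to Bertsekas and Tsitsiklis (1996). In our setting the errors cannot be chosen, because gradient ascent determines them. We show that the induced value update amplifies small differences. For the Boltzmann operator, the failure of non-expansiveness is discussed by Asadi and Littman (2017).

For single-sample softmax PG on bandits, Mei et al. (2023), Baudry et al. (2025) and Lattimore (2026a,b) give guarantees that depend on the smallest reward gap. Lattimore (2026b) uses the process $e^{-\theta}$ to bound the logits from below, and suggests that an increasing step size could help. We build on both ideas and obtain a gap-free last-iterate bound. Rates of order $\epsilon^{-2}$ are already known for natural PG and mirror descent, with better horizon dependence than ours; see Barua and Khodadadian (2026) and the references there. Our result concerns plain gradient steps, without preconditioning or regularization.

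### 1.3 Main contributions and outline

Sections 2 and 3 fix the setting. Section 4.2 gives the upper bound for all step sizes. Section 4.3 gives the lower bound and answers the open question of Klein et al. (2024b). Section 4.4 treats single-trajectory updates. Section 5 shows that a comparison step saves a further factor $(1-\gamma)^{-1}$, and derives a nearly optimal sample bound for bandits. All proofs are in the appendices.

## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ with $\mathcal A=\{1,\dots,K\}$, $K\ge2$, $|r(s,a)|\le R$ and $\gamma\in(0,1)$. The initial distribution $\mu$ satisfies $m:=\min_s\mu(s)>0$, so that $m^{-1}=\|1/\mu\|_\infty$.

**Bellman operators.** A stationary policy $\pi$ has transition matrix $P^\pi$, mean reward $r^\pi$ and Bellman operator $T^\pi V=r^\pi+\gamma P^\pi V$. We write $T^*V=\max_\pi T^\pi V$. Both operators are monotone $\gamma$-contractions in the supremum norm, with fixed points $V^\pi$ and $V^*$. Inequalities between vectors are understood componentwise.

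**Tabular softmax policy.** For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_be^{\theta(s,b)}$.

## 3 Dynamic Policy Gradient

A *schedule* consists of an integer $H\ge0$, step sizes $\eta_h>0$ and integers $N_h\ge1$ for $0\le h\le H$. It may depend on $|\mathcal S|,K,\mu,\gamma,R$ and the target accuracy, but not on $p$ or $r$.

**Algorithm 1: softmax DynPG (Klein et al., 2024b).** Set $V_0=0$. For $h=0,\dots,H$:

1. Let $Q_h(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_h(s')$.
2. Starting at $\theta_0=0$, take $N_h$ gradient ascent steps of size $\eta_h$ on $\theta\mapsto\sum_{s,a}\mu(s)\pi_\theta(a|s)Q_h(s,a)$.
3. Store the final policy as $\pi_h$, and let $V_{h+1}=T^{\pi_h}V_h$.

Here $V_h$ is the $h$-step value of playing $\pi_{h-1},\dots,\pi_0$ in turn. The algorithm accesses $Q_h$ only through gradients or roll-outs. With exact gradients, the update is

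$$\theta_{n+1}(s,a)=\theta_n(s,a)+\eta_h\mu(s)\pi_{\theta_n}(a|s)\Big(Q_h(s,a)-\sum_b\pi_{\theta_n}(b|s)Q_h(s,b)\Big).\tag{1}$$

Within an epoch, different states do not interact.

## 4 Convergence Analysis

### 4.1 Error Decomposition

Following Klein et al. (2024b), we study the **value function error** $\mathcal E_1$ and the **overall error** $\mathcal E_2$:

$$\mathcal E_1=\|V^*-V_{H+1}\|_\infty,\qquad \mathcal E_2=\|V^*-V^{\pi_H}\|_\infty .$$

The optimization error of epoch $h$ is $\mathrm{err}_h=\|T^*V_h-V_{h+1}\|_\infty$. We use the following variant of their decomposition.

**Proposition 4.1.** *For $j\in\{1,2\}$ and arbitrary policies $\pi_0,\dots,\pi_H$,*

$$\mathcal E_j\le\frac{2\gamma^{H+1}R}{1-\gamma}+\frac1{(1-\gamma)^{j-1}}\sum_{h=0}^H\gamma^{H-h}\,\mathrm{err}_h .$$

From now on, let $0<\epsilon\le R/(1-\gamma)$. The first term is at most $\epsilon/2$ when $H$ equals

$$H_\epsilon:=\Big\lfloor\frac1{1-\gamma}\log\frac{4R}{(1-\gamma)\epsilon}\Big\rfloor .$$

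### 4.2 Convergence Rates under Tabular Softmax Parametrization - Exact Gradients

The mechanism is easiest to see for gradient flow on a single bandit. Let $\Delta_a$ be the gap of action $a$, let $D=\sum_a\pi_\theta(a)\Delta_a$, and let $Z=\sum_ae^{\theta(a)}$. Then $\frac{d}{dt}e^{-\theta(a)}=(\Delta_a-D)/Z$. After uniform initialization, $1/\pi_\theta(a)$ therefore remains an affine function of $\Delta_a$, as it is on the central path of a logarithmic barrier. One side of this relation survives discretization at any step size.

**Theorem 4.2.** *Let $\eta_h>0$ and $\epsilon_h>0$ be arbitrary. With exact gradients, $\mathrm{err}_h\le\epsilon_h$ holds if*

$$N_h\ge\frac{K}{\eta_hm\,\epsilon_h}+\log K\qquad\text{or}\qquad\eta_h\ge\frac{K\log K}{m\,\epsilon_h}.$$

Distributing the error geometrically over the epochs gives the main upper bound.

**Theorem 4.3.** *Let $j\in\{1,2\}$, $\eta>0$ and $H=H_\epsilon$. Use exact gradients and any step sizes $\eta_h\ge\eta$.*

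1. *With $\epsilon_h=\frac14(1-\gamma)^j\gamma^{-(H-h)/2}\epsilon$ and $N_h=\lceil K/(\eta m\epsilon_h)+\log K\rceil$, DynPG achieves $\mathcal E_j\le\epsilon$, and*
$$\sum_{h=0}^HN_h\le\frac{8K}{\eta\,m\,(1-\gamma)^{j+1}\epsilon}+(H_\epsilon+1)(1+\log K).$$
2. *If $\eta\ge4K\log K/(m(1-\gamma)^j\epsilon)$, then $N_h=1$ already gives $\mathcal E_j\le\epsilon$. The total number of gradient steps is then $H_\epsilon+1$.*

### 4.3 Lower Bounds - Exact Gradients

Theorem 4.3 charges an additional factor $(1-\gamma)^{-1}$ for a stationary policy. The next result shows that this factor is necessary, however the gradient steps are allocated to the epochs.

**Theorem 4.4.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $\gamma\ge0.99$, $K\ge6$ and $\epsilon\le cR$, and let $\mu$ be uniform. Let $j\in\{1,2\}$, and suppose that a schedule achieves $\mathcal E_j\le\epsilon$ with exact gradients on every MDP with the given $\mathcal S,\mathcal A,\gamma,R$. If $j=2$, assume also that*

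$$K\ge\max\{K_0,(1-\gamma)^{-1}\}\qquad\text{and}\qquad|\mathcal S|\ge H+3 .$$

*If $\eta_h\le\eta$ for all $h\ge(1-\gamma)^{-1}$, then*

$$\sum_{h=0}^HN_h\ge c\Big(\frac{K}{\eta\,m\,(1-\gamma)^{j+1}\epsilon}+H_\epsilon+1\Big).$$

The condition $|\mathcal S|\ge H+3$ holds on all large state spaces whenever $H$ is chosen independently of $|\mathcal S|$, as it is here and in Klein et al. (2024b). We have not optimized the constants, and our value of $K_0$ is very large.

**Corollary 4.5.** *With the step sizes $\eta_h=\frac{1-\gamma}{2R(1-\gamma^{h+1})}$ of Klein et al. (2024b), DynPG achieves $\mathcal E_j\le\epsilon$ with*

$$\sum_{h=0}^HN_h\le\frac{19\,RK}{m\,(1-\gamma)^{j+2}\,\epsilon}.$$

*Under the conditions of Theorem 4.4, this is optimal for these step sizes up to an absolute constant.*

Thus their logarithm and one factor of $K$ can be removed, while their exponents of $(1-\gamma)^{-1}$, $m^{-1}$ and $\epsilon^{-1}$ are tight at their step size.

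### 4.4 Convergence Rates under Tabular Softmax Parametrization - Sampled Gradients

In step $n$ of epoch $h$, draw $S_n\sim\mu$ and $A_n\sim\pi_{\theta_n}(\cdot|S_n)$, and then follow $\pi_{h-1},\dots,\pi_0$. Given the past and $(S_n,A_n)$, the discounted return $\hat Q_n$ has mean $Q_h(S_n,A_n)$. It satisfies $|\hat Q_n|\le B:=R/(1-\gamma)$. For parameters $\zeta\in(0,1]$ and $\beta\in(0,1/40]$, put

$$\rho=\frac{\beta\zeta^2m}{K},\qquad\alpha_n=\beta\zeta\min\{1,\zeta(1+\rho)^n\},\qquad N=\Big\lceil\frac{11+2\log(1/\zeta)}{\rho}\Big\rceil .$$

Starting from $\theta_0=0$, perform the $N$ updates

$$\theta_{n+1}=\theta_n+\frac{\alpha_n}{B}\,\hat Q_n\,\nabla\log\pi_{\theta_n}(A_n|S_n).\tag{2}$$

The normalized step size grows geometrically from $\beta\zeta^2$ to $\beta\zeta$. It starts small because early noise is amplified the most.

**Theorem 4.6.** *For any fixed $\pi_0,\dots,\pi_{h-1}$, the last iterate of (2) satisfies*

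$$\mathbb P(\mathrm{err}_h>49\zeta B)\le3|\mathcal S|KN\exp\Big(-\frac1{30000\beta}\Big).$$

**Theorem 4.7.** *Let $j\in\{1,2\}$ and $\delta\in(0,1)$. With a sufficiently large absolute constant $C$, choose*

$$H=H_\epsilon,\qquad\zeta=\frac{(1-\gamma)^{j+1}\epsilon}{98R},\qquad\frac1\beta=C\log\frac{(H+1)K}{m\zeta\delta}.$$

*Then DynPG with the updates (2) achieves $\mathcal E_j\le\epsilon$ with probability at least $1-\delta$. The number of trajectories, each of length at most $H+1$, is*

$$O\Big(\frac{KR^2}{m(1-\gamma)^{2j+3}\epsilon^2}\,\log^2\Big(\frac{4R}{(1-\gamma)^2\epsilon}\Big)\log\Big(\frac{KR}{m(1-\gamma)^2\epsilon\delta}\Big)\Big).$$

## 5 Applications

### 5.1 Breaking the lower bound with a comparison step

The lower bound for $\mathcal E_2$ exploits values that decrease from one epoch to the next. The monotonicity technique of Sidford et al. (2018) limits such decreases.

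After each epoch $h\ge1$, replace $\pi_h(\cdot|s)$ by $\pi_{h-1}(\cdot|s)$ in every state where the latter has the larger mean under $Q_h(s,\cdot)$. With exact gradients this needs no further evaluation. Indeed, by (1), the gradient at $\theta=0$ equals $\mu(s)Q_h(s,\cdot)/K$ up to an additive constant in each state.

**Proposition 5.1.** *With the comparison step, the schedules of Theorem 4.3 for $j=1$ also achieve $\mathcal E_2\le\epsilon$. At the step sizes of Corollary 4.5, an $\epsilon$-optimal stationary policy then costs at most $19RK/(m(1-\gamma)^3\epsilon)$ gradient steps.*

### 5.2 Stochastic gradient bandits

The proof of Theorem 4.6 uses only that the returns are bounded and unbiased. It therefore covers $K$-armed bandits with random rewards in $[-1,1]$, with $B=m=1$. For $\epsilon\le1$, unregularized softmax PG with warm-up returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after

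$$O\big(K\epsilon^{-2}\log(2/\epsilon)\log(K/(\epsilon\delta))\big)$$

samples.

Any algorithm that identifies an $\epsilon$-optimal arm with a small constant error probability needs $\Omega(K\epsilon^{-2})$ samples in the worst case, for small $\epsilon$ (Mannor and Tsitsiklis, 2004). By Markov's inequality, drawing an arm from our policy solves that problem at accuracy $O(\epsilon)$. The bound is thus minimax optimal up to logarithmic factors.

## 6 Conclusion and Future Work

We have characterized the worst-case cost of exact softmax DynPG as a function of the step size, and shown that single-trajectory updates attain the rate $\epsilon^{-2}$ up to logarithms. Some questions remain:

- Determine the complexity of the overall error when $K$ is small or $H$ exceeds the number of states.
- Decide whether Theorem 4.4 extends to schedules that adapt to the observed gradients.
- Improve the horizon dependence in Theorem 4.7, which we do not claim to be optimal, for example by reusing samples across epochs.

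## A Proofs of the Upper Bounds for Exact Gradients

### A.1 Proof of Proposition 4.1

Let $V_h^*=(T^*)^h0$ and $\Sigma_h=\sum_{i\le h}\gamma^{h-i}\mathrm{err}_i$. Monotonicity and contraction give, by induction,

$$0\le V^*_{h+1}-V_{h+1}\le\Sigma_h,\qquad\|V^*_{h+1}-V^*_h\|_\infty\le\gamma^hR,\qquad\|V^*-V_h^*\|_\infty\le\frac{\gamma^hR}{1-\gamma}.$$

Hence $\mathcal E_1\le\gamma^{H+1}R/(1-\gamma)+\Sigma_H$. Telescoping the iterates of $T^{\pi_H}$ gives

$$V_{H+1}-V^{\pi_H}=\sum_{t\ge1}(\gamma P^{\pi_H})^t(V_H-V_{H+1}).\tag{3}$$

Moreover, $V_H-V_{H+1}\le V_H^*-V_{H+1}^*+\Sigma_H\le\gamma^HR+\Sigma_H$. Since $V^*\ge V^{\pi_H}$,

$$\mathcal E_2\le\mathcal E_1+\frac{\gamma}{1-\gamma}(\gamma^HR+\Sigma_H)\le\frac{2\gamma^{H+1}R+\Sigma_H}{1-\gamma}.\qquad\square$$

### A.2 Proof of Theorem 4.2

Fix a state $s$ and a maximizer $a^*$ of $Q_h(s,\cdot)$. Write

$$\alpha=\eta_h\mu(s),\quad p_n=\pi_{\theta_n}(\cdot|s),\quad\Delta_a=Q_h(s,a^*)-Q_h(s,a),\quad D_n=\sum_ap_n(a)\Delta_a .$$

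We must show that $D_{N_h}\le\epsilon_h$. By (1), the logit of $a$ changes by $\alpha p_n(a)(D_n-\Delta_a)$ in step $n$.

**Monotonicity.** The difference $D_n-D_{n+1}=\sum_ap_{n+1}(a)(D_n-\Delta_a)$ is a positive multiple of

$$\sum_ap_n(a)(D_n-\Delta_a)e^{\alpha p_n(a)(D_n-\Delta_a)}\ge\sum_ap_n(a)(D_n-\Delta_a)=0 .$$

Here we used $te^{\alpha t}\ge t$ for all real $t$. Thus $D_n$ is nonincreasing.

**The second condition.** We have $p_1(a)\le p_1(a)/p_1(a^*)=e^{-\alpha\Delta_a/K}$. Therefore

$$D_{N_h}\le D_1\le\frac K\alpha\sum_ap_1(a)\log\frac1{p_1(a)}\le\frac{K\log K}\alpha\le\epsilon_h.$$

**The first condition.** Suppose that $D_{N_h}>\epsilon_h$, so that $D_n>\epsilon_h$ for all $n\le N_h$. Put $\kappa=\alpha\epsilon_h/K$, and define $y_0=1$ and $y_{n+1}=y_n+\kappa y_n^2$. We claim that for all $a$ and all $n\le N_h$,

$$U_n(a):=\frac{p_n(a^*)}{p_n(a)}\ge1+(y_n-1)\frac{\Delta_a}{\epsilon_h}.\tag{4}$$

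This is clear for $n=0$. Suppose it holds at $n$. Multiplying by $p_n(a)$ and summing over $a$ gives $Kp_n(a^*)\ge y_n$. It also gives $(U_n(a)-1)D_n\ge(y_n-1)\Delta_a$. By $e^t\ge1+t$,

$$U_{n+1}(a)\ge U_n(a)+\alpha p_n(a^*)\big[(U_n(a)-1)D_n+\Delta_a\big]\ge U_n(a)+\frac{\alpha y_n^2}{K}\Delta_a .$$

This proves (4) at $n+1$. In particular, $y_{N_h}\le Kp_{N_h}(a^*)\le K$.

On the other hand, $t/(1+t)\le\log(1+t)$ yields

$$\kappa=\frac1{y_n}-\frac1{y_{n+1}}+\kappa\frac{\kappa y_n}{1+\kappa y_n}\le\frac1{y_n}-\frac1{y_{n+1}}+\kappa\log\frac{y_{n+1}}{y_n}.$$

Summing over $n<N_h$ gives $N_h<1/\kappa+\log K$, which contradicts the first condition. $\square$

### A.3 Proofs of Theorem 4.3, Corollary 4.5 and Proposition 5.1

*Theorem 4.3.* In both parts, Theorem 4.2 gives $\mathrm{err}_h\le\epsilon_h$. Since $\sum_{i\ge0}\gamma^{i/2}\le2/(1-\gamma)$,

$$\sum_{h=0}^H\gamma^{H-h}\epsilon_h\le\frac{(1-\gamma)^{j-1}\epsilon}2,\qquad\sum_{h=0}^H\frac1{\epsilon_h}\le\frac8{(1-\gamma)^{j+1}\epsilon}.$$

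The first inequality and Proposition 4.1 give $\mathcal E_j\le\epsilon$. The second gives the step count. $\square$

*Corollary 4.5.* Apply Theorem 4.3 with $\eta=(1-\gamma)/(2R)$. Its first term contributes the constant $16$. The second contributes at most $3$, because $1+\log K\le K$ and $H_\epsilon+1\le3R/((1-\gamma)^2\epsilon)$. For $h\ge(1-\gamma)^{-1}$ we have $\eta_h\le(1-\gamma)/R$, so Theorem 4.4 gives optimality. $\square$

*Proposition 5.1.* The comparison cannot increase $\mathrm{err}_h$, and it ensures $V_{h+1}\ge T^{\pi_{h-1}}V_h$. Hence

$$V_h-V_{h+1}\le\gamma P^{\pi_{h-1}}(V_{h-1}-V_h).$$

Since $V_0-V_1\le R$, it follows that $V_H-V_{H+1}\le\gamma^HR$. Now (3) gives $\mathcal E_2\le2\gamma^{H+1}R/(1-\gamma)+\Sigma_H$. This is the bound of Proposition 4.1 for $j=1$, so the two preceding upper bound proofs apply. $\square$

## B Proof of Theorem 4.4

Rescaling the rewards, $\epsilon$ and the step sizes, we may take $R=1$. Fix the schedule. In every MDP below, actions $2,\dots,K$ are identical in each state. A *sink* is an absorbing state with reward zero, and all unused states are sinks.

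### B.1 The loss of one epoch

Suppose that $Q_h(s,1)-Q_h(s,2)=u\in\mathbb R$. Let $p_n$ be the probability of action 1 and let $z_n=\log(p_n/(1-p_n))$. By (1),

$$z_{n+1}=z_n+\alpha u\,\psi(z_n),\qquad z_0=-\Lambda,\tag{5}$$

where $\psi(z)=e^z/(1+e^z)^2$, $\alpha=\eta_hmK/(K-1)$ and $\Lambda=\log(K-1)$. Define the continuous function $\ell_h(u)=u(1-p_{N_h})$. Then

$$V_{h+1}(s)=Q_h(s,1)-\ell_h(u).$$

For $u\le0$ we have $p_{N_h}\le1/K$ and $\ell_h(u)\le0$. Let $u_h$ be the smallest $u>0$ with $z_{N_h}=0$. It exists because $z_{N_h}\ge z_1\to\infty$ as $u\to\infty$. Put $L_h=\sup_u\ell_h(u)$.

**Lemma B.1.**

1. *If $K\ge6$, then $N_h\ge K/(2\eta_hmu_h)$, and $\ell_h(u)\ge u/2$ for $0\le u\le u_h$.*
2. *If $K\ge K_0$, then $\ell_h(u)\le u_h/2$ for $u\ge u_h$, and $0.99u_h\le L_h\le u_h$. The supremum $L_h$ is attained in $[L_h,u_h]$.*

*Proof.* Let $\bar z_n$ be the trajectory for $u=u_h$. It increases from $-\Lambda$ to $0$.

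(1) Since $e^{-z}\psi(z)\le1$, we have $e^{-\bar z_{n+1}}\ge e^{-\bar z_n}-\alpha u_h$. Hence $N_h\alpha u_h\ge K-2$, which implies the first claim for $K\ge6$. The second follows from the minimality of $u_h$.

(2) Let $u=\lambda u_h$ with $\lambda\ge1$. Then $z_n\ge\bar z_n$ by induction. Indeed, if $z_n\le0$ we use that $\psi$ increases on $(-\infty,0]$, and otherwise $z_{n+1}>0\ge\bar z_{n+1}$.

Define $F(z)=z$ for $z\le0$ and $F(z)=e^z-1$ for $z\ge0$. This function is convex, and $F'\psi$ is nondecreasing on $\mathbb R$. Therefore

$$F(z_{n+1})-F(z_n)\ge\lambda\alpha u_h(F'\psi)(z_n)\ge\lambda(\bar z_{n+1}-\bar z_n).$$

Summing gives $1+e^{z_{N_h}}\ge2+(\lambda-1)\Lambda\ge2\lambda$ once $\Lambda\ge2$. Thus $\ell_h(u)\le u_h/2$.

Now take $\lambda=0.995$. By induction $z_n\le\bar z_n$, and each increment of $z_n$ is at most $\lambda$ times that of $\bar z_n$. So $p_{N_h}\le e^{z_{N_h}}\le e^{-0.005\Lambda}\le0.005$ if $K_0$ is large enough. This gives $L_h\ge0.995^2u_h\ge0.99u_h$. The remaining claims follow because $\ell_h(u)\le u$ for $u\ge0$. $\square$

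For large $K$, the loss therefore drops steeply just before $u_h$. We use this drop to amplify differences between consecutive value functions.

### B.2 Amplification

In this subsection, $K\ge K_0$. A *ladder of height $h\ge1$* consists of a sink $x_0$ and states $x_1,\dots,x_h$ such that:

- all rewards lie in $[-1,1]$;
- all transitions from $x_i$ are supported on $\{x_{i-1},x_0\}$;
- $|V_h(x_h)|\le1/2$.

Its *lag* is $V_{h-1}(x_h)-V_h(x_h)$. Let $d_h^+$ be the largest and $-d_h^-$ the smallest lag at height $h$. Both are attained, by compactness, and zero rewards show that $d_h^\pm\ge0$. Put $w_h=d_h^++d_h^-$, and note that $w_1=1$.

**Lemma B.2.** *For $1\le h<H$, $u\in[0,1/2]$ and $0\le t\le\gamma w_h/2$,*

$$d_{h+1}^+\ge\gamma d_h^++\max\{0,\ \ell_h(u)-\ell_{h-1}(u+\gamma d_h^+)\},\tag{6}$$

$$d_{h+1}^+\ge\ell_h(u)-\ell_{h-1}(u+t),\tag{7}$$

$$d_{h+1}^-\ge\ell_{h-1}(u)-\ell_h(u).\tag{8}$$

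*Proof.* Take a ladder of height $h$ with lag $d$, and add a state $x_{h+1}$. Action 1 leads to $x_h$ with probability $q_1$ and has reward $u-\gamma q_1V_h(x_h)$. The other actions lead to $x_h$ with probability $q_2$ and have reward $-\gamma q_2V_h(x_h)$. The remaining probability goes to the sink.

The two action values at $x_{h+1}$ are $(u,0)$ in epoch $h$ and $(u+\gamma q_1d,\gamma q_2d)$ in epoch $h-1$. In particular, $V_{h+1}(x_{h+1})\in[0,1/2]$. So we obtain a ladder of height $h+1$, with lag

$$\gamma q_1d+\ell_h(u)-\ell_{h-1}\big(u+\gamma(q_1-q_2)d\big).$$

For (6), take $d=d_h^+$ and either $(q_1,q_2)=(1,0)$, or $q_1=q_2=1$ with $u=0$. For (8), take $q_1=q_2=0$.

For (7), choose a ladder with $|d|\ge w_h/2$. If $d\ge0$, take $q_2=0$ and $\gamma q_1d=t$. If $d<0$, take $q_1=0$ and $-\gamma q_2d=t$. $\square$

**Lemma B.3.** *Let $G_h=\max_{0\le u\le v\le1/2}\{\ell_h(u)-\ell_h(v)-8(v-u)\}$. Then $w_{h+1}\ge G_h/2$ for $0\le h<H$.*

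*Proof.* We use induction. The case $h=0$ holds because $G_0\le1/2$ and $w_1=1$. Let $h\ge1$, and assume $G_h>0$, since otherwise there is nothing to prove.

By (7) with $t=0$ and by (8), $G_h\le G_{h-1}+w_{h+1}$. This proves the claim if $G_{h-1}\le G_h/2$.

Otherwise, the induction hypothesis gives $t:=\gamma w_h/2\ge G_h/16$. Let $(u,v)$ attain $G_h$, and divide $[u,v]$ into $k=\lceil(v-u)/t\rceil$ intervals of length at most $t$. We have

$$\ell_h(u)-\ell_h(v)\ge G_h+8(k-1)t\ge kG_h/2 .$$

So one of these intervals, say $[u',v']$, satisfies $\ell_h(u')-\ell_h(v')\ge G_h/2$. Add (7) at $u'$ with shift $v'-u'$ to (8) at $v'$. The terms $\ell_{h-1}(v')$ cancel, leaving $w_{h+1}\ge G_h/2$. $\square$

**Lemma B.4.** *If $1\le h<H$ and $u_{h-1},u_h\le1/2$, then*

$$d_{h+1}^+\ge\gamma d_h^++L_h-0.96L_{h-1}.$$

*Proof.* By Lemma B.1, it suffices to prove the inequality with $0.95u_{h-1}$ in place of $0.96L_{h-1}$. If $L_h\le0.95u_{h-1}$, this follows from (6).

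Otherwise, a maximizer $u$ of $\ell_h$ lies in $[0.95u_{h-1},1/2]$. By Lemma B.1,

$$\ell_{h-1}(u+t)\le u_{h-1}/2\qquad\text{for all }t\ge0.05u_{h-1}.$$

If $\gamma d_h^+\ge0.05u_{h-1}$, then (6) gives $d_{h+1}^+\ge\gamma d_h^++L_h-u_{h-1}/2$.

It remains to consider $\gamma d_h^+<0.05u_{h-1}$. Testing $G_{h-1}$ with a maximizer of $\ell_{h-1}$ and with $v=u_{h-1}$ gives $G_{h-1}\ge(0.99-0.5-0.08)u_{h-1}$. By Lemma B.3, $t=0.05u_{h-1}$ is then admissible in (7). Hence

$$d_{h+1}^+\ge L_h-u_{h-1}/2\ge\gamma d_h^++L_h-0.55u_{h-1}.\qquad\square$$

The next lemma shows that a large lag misleads the stationary policy.

**Lemma B.5.** *Under the hypotheses of Theorem 4.4 for $j=2$, if $H\ge1$, then*

$$\Phi:=\gamma d_H^+-L_{H-1}\le5(1-\gamma)\epsilon .$$

*Proof.* Assume $\Phi>0$ and put $b=\min\{\gamma\Phi,1\}$. Take a ladder of height $H$ with lag $d_H^+$, and add a state $s$. At $s$, action 1 moves to $x_H$ with reward $-\gamma V_H(x_H)$. The other actions stay at $s$ with reward $-b$.

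Since $Q_{H-1}(s,1)=\gamma d_H^+$, we have $V_H(s)\ge\Phi$. Thus $Q_H(s,2)\ge0=Q_H(s,1)$, and $q:=\pi_H(1|s)\le1/K\le1-\gamma$.

Every path from $x_H$ reaches the sink within $H$ steps, so $V^*(x_H)\ge V_H(x_H)$. The optimal action value $g=\gamma(V^*(x_H)-V_H(x_H))$ of action 1 therefore satisfies $0\le g\le V^*(s)$. From $V^{\pi_H}(s)\le qg+(1-q)(-b+\gamma V^{\pi_H}(s))$ we obtain

$$V^{\pi_H}(s)\le\frac{qg-(1-q)b}{1-\gamma+\gamma q}\le V^*(s)-\frac b{4(1-\gamma)}.$$

Hence $b\le4(1-\gamma)\epsilon<1$. So $b=\gamma\Phi$, and the claim follows. $\square$

### B.3 Conclusion of the proof

Let $n=\lceil(1-\gamma)^{-1}\rceil$. Since $\gamma\ge0.99$, we have $\gamma^n\ge1/3$.

**Step 1: the number of epochs.** We claim that $\gamma^{H+1}\le2(1-\gamma)\epsilon$. For $j=1$, this follows by considering an absorbing state with reward 1.

For $j=2$, let action 1 in a state $s$ lead through $H$ intermediate states to an absorbing state with reward 1. The other actions at $s$ lead to a sink, and all other rewards are zero. This uses $H+3$ states. Since $Q_H(s,\cdot)=0$, the policy $\pi_H(\cdot|s)$ is uniform and loses at least $\gamma^{H+1}/(2(1-\gamma))$.

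The claim gives $\sum_hN_h\ge H+1=\Omega(H_\epsilon+1)$. If $c$ is small enough, it also gives $H\ge3n$. Hence $\eta_h\le\eta$ for all $h$ in $I=\{H-2n,\dots,H-1\}$.

**Step 2: few late epochs are inaccurate.** We show that for every $\Delta\in(0,1]$,

$$\#\{h\in I:u_h\ge\Delta\}\le40\epsilon/\Delta.\tag{9}$$

Take an absorbing state $x$ where action 1 has reward 0 and the others have reward $-\Delta$. Then $V^*(x)=0$, and by Lemma B.1(1),

$$v:=-V_H(x)=\sum_{h<H}\gamma^{H-1-h}\ell_h(\Delta)\ge\frac\Delta{18}\,\#\{h\in I:u_h\ge\Delta\}.$$

For $j=1$, we have $\gamma v\le-V_{H+1}(x)\le\epsilon$.

For $j=2$, add a state in which action 1 leads to $x$ with reward 0, and the others lead to a sink with reward $-\min\{\gamma v,1\}$. Its optimal value is 0. The policy $\pi_H$ chooses action 1 there with probability at most $1/K$, so it loses at least $\frac12\min\{\gamma v,1\}$. Hence $\gamma v\le2\epsilon$. In both cases, (9) follows.

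**Step 3: the case $j=1$.** By (9), at least $n$ epochs in $I$ have $u_h<40\epsilon/n$. Lemma B.1(1) then gives $\sum_hN_h\ge Kn^2/(80\eta m\epsilon)$. Together with Step 1, this proves the theorem for $j=1$.

**Step 4: the case $j=2$.** By (9), $u_h<41\epsilon\le1/2$ for all $h\in I$. Also by (9), some $k\in\{H-2n,\dots,H-n-1\}$ has $u_k<41\epsilon/n$.

Put $\Psi_h=d_h^+-L_{h-1}$. For $k<h<H$, Lemma B.4 and $\gamma\ge0.99$ give

$$\Psi_{h+1}\ge\gamma\Psi_h+0.03L_{h-1}.$$

Since $\Psi_{k+1}\ge-L_k\ge-41(1-\gamma)\epsilon$, iterating yields

$$\Psi_H\ge-41(1-\gamma)\epsilon+0.01\sum_{h=H-n-1}^{H-2}L_h .$$

On the other hand, Lemma B.5 gives $\gamma\Psi_H=\Phi+(1-\gamma)L_{H-1}\le46(1-\gamma)\epsilon$. Using $L_h\ge0.99u_h$, we conclude that

$$\sum_{h=H-n-1}^{H-2}u_h\le9000(1-\gamma)\epsilon .$$

Lemma B.1(1) and the Cauchy–Schwarz inequality now give

$$\sum_hN_h\ge\frac K{2\eta m}\cdot\frac{n^2}{9000(1-\gamma)\epsilon}\ge\frac{K}{18000\,\eta m(1-\gamma)^3\epsilon}.$$

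Together with Step 1, this completes the proof. $\square$

## C Proofs for Sampled Gradients

We use Freedman's inequality (Freedman, 1975). If a martingale $M$ starts at 0, has increments bounded by $b$ in absolute value, and has predictable quadratic variation at most $v$, then

$$\mathbb P\big(\max_n|M_n|\ge z\big)\le2\exp\Big(-\frac{z^2}{2(v+bz)}\Big).$$

### C.1 Proof of Theorem 4.6

Fix a state $s$ and omit it from the notation. Put

$$p_n=\pi_{\theta_n}(\cdot|s),\qquad\Delta_a=\frac{\max_bQ_h(s,b)-Q_h(s,a)}B\in[0,2],\qquad D_n=\sum_ap_n(a)\Delta_a.$$

The update (2) reads $\theta_{n+1}(a)=\theta_n(a)+\alpha_n\xi_n(a)$, where

$$\xi_n(a)=\mathbf 1\{S_n=s\}\big(\mathbf 1\{A_n=a\}-p_n(a)\big)\hat Q_n/B.$$

With $\mathbb E_n$ denoting expectation given the history before step $n$,

$$|\xi_n(a)|\le1,\qquad\mathbb E_n\xi_n(a)=\mu(s)p_n(a)(D_n-\Delta_a),\qquad\mathbb E_n\xi_n(a)^2\le\mu(s)p_n(a).\tag{10}$$

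The logits sum to zero, so $Z_n=\sum_ae^{\theta_n(a)}\ge K$. Define

$$x_n(a)=e^{-\theta_n(a)},\quad\omega_n=\frac{\mu(s)\alpha_n}{Z_n},\quad W_n=\sum_{i<n}\omega_i,\quad y_n=1-\sum_{i<n}\omega_iD_i,\quad\tau_n=\frac{\mu(s)}K\sum_{i<n}\alpha_i .$$

Since $p_n(a)x_n(a)=1/Z_n$,

$$\omega_n=(\tau_{n+1}-\tau_n)\sum_ap_n(a)x_n(a).\tag{11}$$

The step sizes satisfy

$$\alpha_n\le\beta\zeta\min\{1,\zeta(1+\tau_n)\},\qquad\tau_N\ge10/\zeta.\tag{12}$$

Indeed, summing the geometric series gives $1+\tau_n\ge\min\{(1+\rho)^n,1/\zeta\}$. Moreover, $\alpha_n=\beta\zeta$ for $n\ge2\log(1/\zeta)/\rho$. There are at least $10/\rho$ such steps, and each adds at least $\rho/\zeta$ to $\tau$.

**Step 1: decomposition.** Define $E_n(a)$ by

$$x_n(a)=y_n+W_n\Delta_a+E_n(a).$$

For $|t|\le1$ we have $0\le e^{-t}-1+t\le t^2$ and $|e^{-t}-1|\le2|t|$. By (10),

$$0\le\mathbb E_n[x_{n+1}(a)-x_n(a)]-\omega_n(\Delta_a-D_n)\le\alpha_n\omega_n .$$

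Thus $E_n(a)$ is the sum of a martingale $M_n(a)$ and a term in $[0,\beta\zeta W_n]$. The increment $M_{n+1}(a)-M_n(a)$ is bounded by $4\alpha_nx_n(a)$, and its conditional variance is at most $4\alpha_nx_n(a)\omega_n$.

**Step 2: two events of high probability.** Let $f_a(w)=\zeta(1+w)+w\Delta_a$ and $\mathcal W=\{2^k\zeta:0\le k<N\}$. For $w\in\mathcal W$, let $M^{a,w}$ be the martingale that keeps the increment of $M(a)$ in step $n$ only if

$$W_{n+1}\le w\qquad\text{and}\qquad\alpha_nx_n(a)\le2\beta\zeta f_a(w).$$

Both conditions are known before step $n$. The increments of $M^{a,w}$ are bounded by $8\beta f_a(w)$. Its predictable quadratic variation is at most $8\beta\zeta wf_a(w)\le8\beta f_a(w)^2$. By Freedman's inequality and a union bound,

$$\max_{n\le N}|M_n^{a,w}|\le f_a(w)/40\qquad\text{for all }a\text{ and all }w\in\mathcal W,\tag{13}$$

except with probability at most $2KNe^{-1/(30000\beta)}$.

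Call an action *good* if $\Delta_a\le4\zeta$. Suppose $a$ is good and $D_n>5\zeta$. With $\lambda=\alpha_n/\beta\le\zeta$, (10) gives

$$\mathbb E_ne^{-\lambda\xi_n(a)}\le1-\lambda\mu(s)p_n(a)(\zeta-\lambda)\le1.$$

By Markov's inequality and a union bound,

$$\sum_{n=k}^{N-1}\mathbf 1\{D_n>5\zeta\}\,\alpha_n\xi_n(a)\ge-\frac12\qquad\text{for all good }a\text{ and all }k<N,\tag{14}$$

except with probability at most $KNe^{-1/(2\beta)}$. From now on, assume (13) and (14).

**Step 3: the affine relation persists.** We show by induction that for all $a$ and all $n\le N$,

$$|E_n(a)|\le f_a(W_n)/8.\tag{15}$$

This holds for $n=0$. Suppose it holds up to time $n$, and let $i\le k\le n$. Since $y$ is nonincreasing and $W$ is nondecreasing,

$$x_i(a)\ge y_i-\zeta(1+W_i)/8\ge y_k-\zeta(1+W_k)/8=:v_k .$$

By (11), $W_k\ge\tau_kv_k$. As $v_k\le1$, it follows that $1+W_k\ge(1+\tau_k)v_k$, that is,

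$$y_k\le(1+W_k)\Big(\frac1{1+\tau_k}+\frac\zeta8\Big).\tag{16}$$

Combining (12), (15) and (16), we get for all $k\le n$

$$\alpha_kx_k(a)\le\alpha_k\Big(\frac{1+W_k}{1+\tau_k}+\frac{\zeta(1+W_k)}4+\frac98W_k\Delta_a\Big)\le2\beta\zeta f_a(W_k).$$

If $n<N$, let $w$ be the smallest element of $\mathcal W$ with $w\ge W_{n+1}$. It exists because $W_N\le N\zeta$. Then $w\le\zeta+2W_{n+1}$, so $f_a(w)\le4f_a(W_{n+1})$. By the last display, no increment has been discarded, and $M_{n+1}(a)=M^{a,w}_{n+1}$. Now (13) gives

$$|E_{n+1}(a)|\le(1/10+\beta)f_a(W_{n+1})\le f_a(W_{n+1})/8 .$$

This proves (15), and with it (16), up to time $N$.

**Step 4: the loss is small at some late time.** Let $n_0$ be the first index with $\tau_{n_0}\ge8/\zeta$. The increments of $\tau$ are at most 1, so (12) gives $\tau_N-\tau_{n_0}\ge1/\zeta$.

For $n_0\le n\le N$, (16) gives $1-2W_n\le y_n\le\zeta(1+W_n)/4$. Hence $W_n\ge1/3$, and so $1+W_n\le4W_n$. Applying (15) to an optimal action, for which $x_n(a)>0$ and $\Delta_a=0$, we obtain

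$$-\zeta W_n/2\le y_n\le\zeta W_n.\tag{17}$$

Applying (15) once more gives, for every $a$,

$$\frac78\Delta_a-\zeta\le\frac{x_n(a)}{W_n}\le\frac98\Delta_a+\frac32\zeta.\tag{18}$$

Suppose that $D_n>5\zeta$ for all $n_0\le n<N$. Then (18) gives $\sum_ap_n(a)x_n(a)\ge3\zeta W_{n_0}$, and (11) gives $W_N\ge4W_{n_0}$. But by (17),

$$5\zeta(W_N-W_{n_0})\le y_{n_0}-y_N\le\zeta W_{n_0}+\zeta W_N/2,$$

so $W_N\le\frac43W_{n_0}$, a contradiction. There is therefore a largest $k\in\{n_0,\dots,N\}$ with $D_k\le5\zeta$.

**Step 5: the last iterate.** If $k=N$, then $D_N\le5\zeta$. Assume $k<N$, and put $g_n(a)=W_n/x_n(a)$, so that $p_n(a)=g_n(a)/\sum_bg_n(b)$.

For a good action, (14) gives $\theta_N(a)\ge\theta_{k+1}(a)-1/2\ge\theta_k(a)-1$. Since $W_N\ge W_k$, it follows that $g_N(a)\ge g_k(a)/3$.

For any other action, (18) places both $1/g_k(a)$ and $1/g_N(a)$ in $[\Delta_a/2,3\Delta_a/2]$. Hence $g_k(a)/3\le g_N(a)\le3g_k(a)$.

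Consequently $\sum_bg_N(b)\ge\frac13\sum_bg_k(b)$, and $p_N(a)\le9p_k(a)$ for every action that is not good. Thus

$$D_N\le4\zeta+9D_k\le49\zeta .$$

A union bound over the states completes the proof. $\square$

### C.2 Proof of Theorem 4.7

Apply Theorem 4.6 in each epoch, conditionally on the earlier epochs. We have $|\mathcal S|\le1/m$ and $N\le12K/(\beta m\zeta^3)$. The probability that $\mathrm{err}_h>49\zeta B$ for some $h\le H$ is therefore at most

$$\frac{36(H+1)K^2}{m^2\zeta^3}\cdot\frac1\beta\exp\Big(-\frac1{30000\beta}\Big).$$

For a sufficiently large absolute constant $C$, this is at most $\delta$, and $\beta\le1/40$. Outside this event, Proposition 4.1 gives

$$\mathcal E_j\le\frac\epsilon2+\frac{49\zeta R}{(1-\gamma)^{j+1}}=\epsilon .$$

The algorithm uses $(H+1)N$ trajectories. Substituting $H$, $\zeta$ and $\beta$ gives the stated bound. $\square$
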